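# Which long interprocessor delays are harmless in distributed gradient algorithms?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed gradient descent with stepsize $1/n$, vanishing errors, and random delays that are themselves of order $n$. We determine the delay laws under which it converges for every objective that is strongly convex in each processor's variable. On a logarithmic scale, each delay must be the sum of a receiver's term and a sender's term. The two terms of each processor must be the Wiener–Hopf factors of a Lévy process, subject to one sign condition.

**Keywords.** Distributed algorithms; proportional delays; tapering stepsize; Lévy processes; Wiener–Hopf factorization.

## 1. Introduction

Borkar & Phansalkar (1994) showed that the stepsize $1/n$ suppresses interprocessor delays which have a bounded conditional moment of some positive order. Extensions were given by Borkar (1998) and Redder *et al* (2023). In these results the delay at step $n$ is negligible compared with $n$, so it disappears from the continuous limit. For linearly growing delays, Zhou *et al* (2021) restore convergence by lowering the stepsize to order $1/(n\log n)$. Arbitrary delays are tolerated by contractions in a weighted maximum norm (Chazan & Miranker 1969; Tsitsiklis 1994), which for a gradient algorithm is a diagonal dominance requirement. They are also tolerated by a server with a fixed number of workers (Mishchenko *et al* 2022), where the average delay stays bounded.

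We keep the stepsize $1/n$ and let the delays be of order $n$, so that they are not suppressed. Can they be harmless all the same? Some are. If processors read each other's values uniformly at random from the entire past, gradient descent converges for a large class of nonconvex objectives, however large the Lipschitz constant. If they read uniformly from the most recent one per cent of the past, it can fail. We give a necessary and sufficient condition which covers any number of processors, different laws on different links, and arbitrary dependence between links. One consequence is that, with three or more processors, stale snapshots are harmless exactly when their logarithmic age is distributed as the workload of a queue of M/G/1 type.

Several ingredients are borrowed. Averaging the objective over independent samples of the past is how Monderer & Shapley (1996) treat fictitious play. Our use of positive definite kernels follows the theory of Volterra equations (MacCamy & Wong 1972; Staffans 1976), which corresponds to delaying all arguments of the gradient by the same amount. Lévy generators play the part of the multipliers of Zames & Falb (1968), who also factorize them. Kharitenko & Scherer (2022) used duality, in high dimension, to prove such a multiplier test exact for a single convex nonlinearity. Here each processor sees a different point, so there is one multiplier per processor. The multipliers are coupled by a functional equation, which we solve.

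Section 2 sets up the model and states the condition. Section 3 proves that it is sufficient and necessary. Section 4 discusses the hypotheses.

## 2. Problem description

There are $d\ge2$ processors. The $i$-th holds a block $X_i(n)\in\mathbb R^N$. Starting from a prescribed $X(1)$, it iterates

$$X_i(n+1)=X_i(n)-\frac1n\Big[\nabla_if\big(X_1(n-\tau_{i1}(n)),\dots,X_d(n-\tau_{id}(n))\big)+\zeta_i(n)\Big],\tag{1}$$

where $\zeta(n)$ is a computational error and

$$n-\tau_{ij}(n)=\lceil ne^{-S_{ij}(n)}\rceil .$$

We make three assumptions.

**(A1)** The gradient of $f$ is Lipschitz. For some $\sigma>0$, $f$ is $\sigma$-strongly convex in each block when the others are fixed. Also $f(x)\ge c|x|^2-C$ for some $c,C>0$.

**(A2)** The matrix $S(n)$ is independent of $\{S(m),m<n;\ \zeta(m),m\le n\}$. Its $i$-th row is distributed as a fixed random vector $S_i=(S_{i1},\dots,S_{id})$, with $S_{ii}=0$, $S_{ij}\ge0$ and $ES_{ij}<\infty$.

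**(A3)** With probability one, $\zeta(n)\to0$ and $\sum_n|\zeta(n)|/n<\infty$.

Assumption (A1) allows $f$ to have many local minima, and it does not require the coupling between blocks to be weak. We call the laws of $S_1,\dots,S_d$ a *network*. It is *positive* if $S_{ij}>0$ almost surely for $i\ne j$. It is *harmless* if, for every $N$, $f$, $X(1)$ and $\zeta$ as above, $X(n)$ is bounded and $\nabla f(X(n))\to0$ with probability one.

In the time $t=\log n$, the continuous limit of (1) is

$$\dot y=-g[y],\qquad g_i[y](t)=E\,\nabla_if\big(y_1(t-S_{i1}),\dots,y_d(t-S_{id})\big).\tag{2}$$

A real Lévy process $L$ has an *exponent* $\Psi$, defined for imaginary $z$ by $Ee^{-zL(t)}=e^{-t\Psi(z)}$, and a generator

$$\mathcal L\varphi(x)=c\varphi'(x)+\frac\gamma2\varphi''(x)+\int\Big(\varphi(x+r)-\varphi(x)-\frac{r\varphi'(x)}{1+r^2}\Big)\nu(dr).$$

Thus $\mathcal Le^{-zx}=-\Psi(z)e^{-zx}$ and $\operatorname{Re}\Psi(\mathrm i\omega)=\gamma\omega^2/2+\int(1-\cos\omega r)\,\nu(dr)\ge0$. If $\Psi(\mathrm i\omega_0)=0$, then $\Psi$ has period $\mathrm i\omega_0$. Since $\operatorname{Im}\Psi(\mathrm i\omega)$ is odd, this gives the following fact.

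**(F)** If $\operatorname{Im}\Psi(\mathrm i\omega)\ge0$ for all $\omega>0$, and $\Psi$ has a zero other than $0$, then $\Psi$ is real valued.

A *Bernstein function* has the form

$$\beta(z)=\beta(0)+bz+\int_0^\infty(1-e^{-zr})\,\Pi(dr),\tag{3}$$

with $\beta(0),b\ge0$ and a measure $\Pi$ satisfying $\int\min(r,1)\,\Pi(dr)<\infty$. Two independent nonnegative variables $(W,V)$ form a *Wiener–Hopf pair* if

$$Ee^{-zW}=1/\beta(z),\qquad Ee^{-zV}=\alpha(z)/z,$$

where $\alpha,\beta$ are Bernstein functions and $\Psi(z)=\alpha(z)\beta(-z)$ is a Lévy exponent. By (3), the law of $V$ then consists of a possible atom at $0$ and a nonincreasing density. Moreover

$$\operatorname{Im}\Psi(\mathrm i\omega)=\omega\,|\beta(\mathrm i\omega)|^2\,E\cos\omega(W+V).\tag{4}$$

Our condition on the network is the following.

**(WH)** There are independent Wiener–Hopf pairs $(W_1,V_1),\dots,(W_d,V_d)$ such that, for each $i$,

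$$(S_{ij})_{j\ne i}\overset{\text{law}}{=}(W_i+V_j)_{j\ne i},\qquad E\cos\omega(W_i+V_i)\ge0\quad\text{for all }\omega.$$

Here $W_i$ is a latency shared by all inputs of receiver $i$, and $V_j$ is a jitter whose law belongs to sender $j$. Three examples follow.

(i) *Uniform reads.* Take $W_i=0$ and $V_j$ standard exponential, so that $\Psi(z)=z/(1+z)$. Each link independently delivers a uniformly chosen past iterate.

(ii) *Uniform snapshots.* Take $V_j=0$ and $W_i$ standard exponential, so that $\Psi(z)=z-z^2$. For smooth $f$, differentiating (2) gives
$$\ddot y_i+(I+H_i(t))\dot y_i+\nabla_if(y)=0,$$
where $H_i$ is an average of $\nabla_i^2f$. This is a Newtonian system with variable friction, much like the second example of Borkar & Phansalkar (1994). Mitliagkas *et al* (2016) found a similar link between staleness and momentum.

(iii) *Partial correlation.* Let $W_i$ and $V_i$ be standard gamma variables with shapes $\theta,\theta'>0$, where $\theta+\theta'\le1$. The measures in (3) for $\alpha$ and $\beta$ have nonincreasing densities, and $\alpha(0)=0$. By a theorem of Vigon (2002), this makes $\alpha(z)\beta(-z)$ a Lévy exponent. The cosine condition holds because $\operatorname{Re}(1+\mathrm i\omega)^{-\theta-\theta'}\ge0$.

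The converse half of our result uses the following classical theorem (Bertoin 1996, chapter VI; for compound Poisson processes, Feller 1971, chapter XVIII).

**Theorem 1.** *Every Lévy exponent $\Psi\not\equiv0$ can be written as $\Psi(z)=\alpha(z)\beta(-z)$, where $\alpha$ and $\beta$ are nonzero Bernstein functions. They are the Laplace exponents of the ascending and descending ladder height processes.*

The pairs produced by our proof come from this factorization. For them, $W_i$ is distributed as $-\inf_tL_i(t)$, and $V_i$ as the limiting overshoot of $L_i$ over a high level.

## 3. Main result

Lemmas 1–3 show that (WH) is sufficient, and lemmas 4–6 that it is necessary. Constants $C$ may change from line to line and may depend on the sample point.

Let $Z(n)$ be the vector of gradient terms in (1), and let $\hat Z(n)$ be its average over $S(n)$ with the past fixed. Put $w(1)=0$ and

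$$w(n+1)=\frac1n\sum_{m\le n}\big(Z(m)-\hat Z(m)\big),\qquad Y(n)=X(n)+w(n).$$

Then

$$Y(n+1)=Y(n)-\frac1n\big(\hat Z(n)+\zeta(n)+w(n)\big).\tag{5}$$

Let $K_n=1+\max_{m\le n}|X(m)|$. The martingale $\sum_{m\le n}(Z(m)-\hat Z(m))/K_m$ has bounded increments, so it is almost surely $O(n^{2/3})$. As $K_n$ is nondecreasing, summation by parts gives the first of the bounds

$$|w(n)|\le Cn^{-1/3}K_n,\qquad K_n\le C\big(1+\max_{m\le n}|Y(m)|\big),\tag{6}$$

and the second follows from the first. Neither uses (A3). Finally set

$$\delta(n)=\sum_{i,j}E\lceil ne^{-S_{ij}}\rceil^{-1/3}.$$

Then $\delta(n)\to0$ and $\sum_n\delta(n)/n\le C\sum_{i,j}(1+ES_{ij})<\infty$.

Define $y(\log n)=Y(n)$, interpolate linearly, and let $y$ be constant on $(-\infty,0]$. Write $\bar y(t)=1+\sup_{s\le t}|y(s)|$.

**Lemma 1.** *With probability one, $\dot y=-g[y]+e$ almost everywhere on $(0,\infty)$, where $|e(t)|\le\epsilon(t)\bar y(t)$ for a bounded integrable function $\epsilon$ tending to zero.*

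*Proof.* For $\log n<t<\log(n+1)$, (5) gives
$$\dot y(t)=-(1+O(1/n))\big(\hat Z(n)+\zeta(n)+w(n)\big).$$
In particular $|\dot y|\le C\bar y$. If $s\ge0$ and $m=\lceil ne^{-s}\rceil$, then $|\log m-(t-s)^+|\le2/m$. So by (6),
$$|X(m)-y(t-s)|\le Cm^{-1/3}\bar y(t).$$
Hence $|\hat Z(n)-g[y](t)|\le C\delta(n)\bar y(t)$, and we may take $\epsilon(t)=C(\delta(n)+|\zeta(n)|)$. $\square$

With a Bernstein function (3) we associate an operator and a functional:

$$\beta(\partial)h(t)=\beta(0)h(t)+bh'(t)+\int\big(h(t)-h(t-r)\big)\Pi(dr),$$

$$\beta[\varphi]=\beta(0)\varphi(0)-b\varphi'(0)+\int\big(\varphi(0)-\varphi(r)\big)\Pi(dr).$$

Note that $\beta[\varphi]\le0$ if $\varphi\ge0$ on $[0,\infty)$ and $\varphi(0)=0$.

Let $(W,V)$ be a Wiener–Hopf pair. If $h$ is locally Lipschitz and constant on $(-\infty,0]$, comparison of Laplace transforms shows that, almost everywhere,

$$\alpha(\partial)h(t)=Eh'(t-V),\qquad E\,(\beta(\partial)h)(t-W)=h(t).\tag{7}$$

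If $\varphi$ is bounded with two bounded continuous derivatives, then

$$\alpha_s\beta_r[\varphi(s-r)]=-\mathcal L\varphi(0),\tag{8}$$

where the subscripts show the variables on which the functionals act. Indeed, for $\varphi(x)=e^{-\mathrm i\omega x}$ this is the identity $\alpha(z)\beta(-z)=\Psi(z)$. The general case follows on approximating $\varphi$ and two derivatives, boundedly and locally uniformly, by trigonometric polynomials.

**Lemma 2.** *Assume (WH). Let $y$ be any locally Lipschitz path that is constant on $(-\infty,0]$. Put $g=g[y]$ and*

$$\Phi(t)=Ef\big(y_1(t-V_1),\dots,y_d(t-V_d)\big),$$
$$\Gamma_i(t)=\gamma_i|\dot y_i(t)|^2+\int|y_i(t)-y_i(t-|r|)|^2\,\nu_i(dr).$$

*Then for every $T>0$,*

$$\Phi(T)-\Phi(0)+\frac\sigma2\sum_i\int_0^T\Gamma_i\,dt\ \le\ \sum_i\int_0^T\big\langle\beta_i(\partial)g_i,\ \alpha_i(\partial)y_i\big\rangle\,dt.$$

*Proof.* Suppose first that $f$ and $y$ are smooth. Let $\psi_i(t',t)$ be the expectation of $f$ with $y_i(t')$ in block $i$ and $y_j(t-S_{ij})$ in each block $j\neq i$. By (WH) and (7), applying $\beta_i(\partial)$ in the variable $t$ replaces each $S_{ij}$ by $V_j$. Applying $\alpha_i(\partial)$ in $t'$, and then setting $t'=t$, gives the contribution of block $i$ to $\dot\Phi(t)$.

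Strong convexity in block $i$ gives

$$\psi_i(t',t)=\psi_i(t,t)+\langle g_i(t),y_i(t')-y_i(t)\rangle+D_i(t',t),\qquad D_i(t',t)\ge\frac\sigma2|y_i(t')-y_i(t)|^2.$$

Since $\alpha_i(0)=0$, the terms that do not involve $t'$ drop out. Therefore

$$\Phi(T)-\Phi(0)=\sum_i\int_0^T\langle\beta_i(\partial)g_i,\alpha_i(\partial)y_i\rangle\,dt+\sum_i(\alpha_i)_s(\beta_i)_r[J_i(s,r)],$$

where $J_i(s,r)=\int_0^TD_i(t-s,t-r)\,dt$ for $s,r\ge0$.

Drop the index $i$ and set $\Delta(x)=J(x^+,x^-)$. On the diagonal, $D$ and its gradient vanish, so $\partial_1^2D=\partial_2^2D$ there. Hence $\Delta$ has two bounded continuous derivatives, and $\Delta(0)=\Delta'(0)=0$.

The function $D$ is nonnegative and vanishes when both arguments are nonpositive. Shifting $t$ by $\min(s,r)$ therefore shows that $\Delta(s-r)-J(s,r)\ge0$, with equality if $s=0$ or $r=0$. Applying the sign property of each of the two functionals in turn, and then (8), we get

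$$\alpha_s\beta_r[J]\le\alpha_s\beta_r[\Delta(s-r)]=-\frac\gamma2\Delta''(0)-\int\Delta\,d\nu\le-\frac\sigma2\int_0^T\Gamma\,dt.$$

This proves the smooth case.

In general, mollify $f$, and mollify $y$ with kernels supported on the positive axis. The corresponding $g$ converge uniformly on $[0,T]$ with bounded derivatives. So $\beta_i(\partial)g_i$ converges weakly in $L^2(0,T)$, while $\alpha_i(\partial)y_i$ converges strongly by (7). Fatou's lemma handles $\Gamma_i$. $\square$

**Lemma 3.** *Under (WH), the path $y$ of lemma 1 is bounded, and its limit points as $t\to\infty$ are critical points of $f$.*

*Proof.* Let $v_i=\beta_i(\partial)g_i$ for $t>0$ and $v_i=0$ for $t\le0$. Since $|g|,|\dot g|\le C\bar y$, we have $|v_i|\le C\bar y$. By (7),
$$g_i(t)=Ev_i(t-W_i)+g_i(0)P(W_i\ge t),\qquad t>0.$$
Also $EW_i<\infty$ by (A2). So on the whole line

$$\dot y_i(t)=-Ev_i(t-W_i)+\tilde e_i(t),\tag{9}$$

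where $\tilde e_i$ vanishes for $t<0$ and $|\tilde e_i|/\bar y$ is integrable. It follows that
$$\alpha_i(\partial)y_i(t)=-Ev_i(t-W_i-V_i)+E\tilde e_i(t-V_i).$$
By Plancherel's theorem and (WH),

$$q_i(T):=\int_0^T\langle v_i(t),Ev_i(t-W_i-V_i)\rangle\,dt=\frac1{2\pi}\int E\cos\omega(W_i+V_i)\,\Big|\int_0^Tv_i(t)e^{-\mathrm i\omega t}dt\Big|^2d\omega\ge0.$$

Lemma 2 now gives an integrable $\epsilon_1\ge0$ such that

$$\Phi(T)+\sum_iq_i(T)+\frac\sigma2\sum_i\int_0^T\Gamma_i\,dt\le C\,I(T),\qquad I(T)=1+\int_0^T\epsilon_1\bar y^2\,dt.\tag{10}$$

The growth condition in (A1) yields $E|y_j(t-V_j)|^2\le CI(T)$ for $t\le T$. Hence $E|y_j(t-S_{ij})|\le CI(T)^{1/2}$ for $j\ne i$. By strong convexity in block $i$,

$$\frac d{dt}|y_i|\le-\sigma|y_i|+CI(t)^{1/2}+\epsilon(t)\bar y(t).$$

Eventually $\epsilon\le\sigma/(2d)$, so $\bar y(T)\le CI(T)^{1/2}+\bar y(T)/2$. Thus $\bar y^2\le CI$, and Gronwall's lemma bounds both $I$ and $y$. By (10), each $q_i$ is bounded and each $\Gamma_i$ is integrable.

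Given $t_m\to\infty$, pass to a subsequence along which $y(t_m+\cdot)$ converges locally uniformly. The limit $y^*$ is a bounded Lipschitz solution of (2) on $\mathbb R$. Let $\Sigma$ be the support of the distributional Fourier transform of $\dot y_i^*$. We show that $\Sigma$ is empty.

Since $\Gamma_i$ is integrable, $\nu_i$-almost every $r$ is a period of $y_i^*$, and $y_i^*$ is constant if $\gamma_i>0$. So $\operatorname{Re}\Psi_i(\mathrm i\omega)=0$ on $\Sigma$.

Next let $\eta$ be a Schwartz function whose Fourier transform has compact support in $\{\omega:E\cos\omega(W_i+V_i)>0\}$. The bound on $q_i$ and Fatou's lemma give $\eta*v_i\in L^2$. By (9), $\eta*\dot y_i\in L^2$, and hence $\eta*\dot y_i^*=0$. So $E\cos\omega(W_i+V_i)=0$ on $\Sigma$.

By (4), any $\omega\in\Sigma$ is therefore nonzero and satisfies $\Psi_i(\mathrm i\omega)=0$. Then (F) makes $\Psi_i$ real, which contradicts (4) near $0$. Thus $\Sigma$ is empty and $y^*$ is constant. By (2), its value is a critical point. $\square$

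For the next three lemmas the network is assumed positive.

Call a function on $\mathbb R^d$ *invariant* if it is unchanged when the same number is added to all its arguments. Let $\mathcal U$ be the space of smooth invariant functions that vanish when $\max_js_j-\min_js_j$ is large. A smooth invariant function that is bounded together with its derivatives is a limit of elements of $\mathcal U$, boundedly and locally uniformly with two derivatives. We call this *cutting off*. Put

$$\varphi_i^u(r)=Eu(S_i+r\mathbf e_i)-Eu(S_i),\qquad m(r)=\frac{r^2}{1+r^2},$$

where $\mathbf e_i$ is the $i$-th unit vector. The linear map

$$u\mapsto\big(\partial_1u(0),\ (\varphi_1^u)'(0),\dots,(\varphi_d^u)'(0)\big)\tag{11}$$

takes $\mathcal U$ onto $\mathbb R^{d+1}$. To see this, suppose $(c_0,\dots,c_d)$ annihilates its range. Cutting off $u=h(s_j-s_1)$, for $j\neq1$, gives
$$c_0h'(0)+c_1Eh'(S_{1j})=c_jEh'(-S_{j1})$$
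for every smooth compactly supported $h'$. Positivity forces $c_0=c_1=c_j=0$.

Let $\mathcal P$ be the cone of smooth, even, compactly supported, positive definite functions on $\mathbb R$.

**Lemma 4.** *At least one of the following holds.*

*(a) There are $u\in\mathcal U$, $R_1,\dots,R_d\in\mathcal P$ and $c>0$ such that $\varphi_i^u+R_i'\ge cm$ on $\mathbb R$ for all $i$.*

*(b) There are Lévy exponents $\Psi_i$, not all zero, with $\operatorname{Im}\Psi_i(\mathrm i\omega)\ge0$ for $\omega>0$, such that*

$$\sum_i\Psi_i(z_i)\,Ee^{-\sum_jz_jS_{ij}}=0\qquad\text{for all imaginary }z_1,\dots,z_d\text{ with }\sum_jz_j=0.\tag{12}$$

*Proof.* Consider functions $\varphi(r)=b\,r/(1+r^2)+m(r)\psi(r)$, with $b\in\mathbb R$ and $\psi$ continuous on the one-point compactification $\mathbb R\cup\{\infty\}$. They form a Banach space $\mathcal E$ with norm $|b|+\sup|\psi|$. It contains every $C^2$ function that vanishes at $0$ and has a limit at $\infty$. In particular it contains $\varphi_i^u$, whose limit is $-Eu(S_i)$.

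In $\mathcal E^d$, let $\mathcal K$ be the convex cone of all $(\varphi_i^u+R_i')_i$. Let $\mathcal T$ be the set where every $b_i=0$ and every $\psi_i>0$. If (a) fails, these sets are disjoint. Then $\mathcal K$ is also disjoint from
$$\mathcal T'=\mathcal T+\{(\varphi_i^u)_i:u\in\mathcal U\},$$
which is an open convex cone because (11) is onto. The Hahn–Banach and Riesz theorems give a functional
$$\sum_i\Big(c_ib_i+\int\psi_i\,d\lambda_i\Big)$$
that is nonpositive on $\mathcal K$ and positive on $\mathcal T'$. The finite measures $\lambda_i$ are therefore nonnegative and not all zero.

Let $\mathcal L_i$ be the Lévy generator with drift $c_i$, with $\gamma_i=\lambda_i\{0\}$, and with $\nu_i=\lambda_i/m$ on $\mathbb R\setminus\{0\}$. Let it act on the $i$-th variable. The functional vanishes on the subspace of all $(\varphi_i^u)_i$, so

$$\sum_iE\mathcal L_iu(S_i)=\sum_i\lambda_i\{\infty\}\,Eu(S_i),\qquad u\in\mathcal U.$$

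Cutting off $u=1$ shows that every $\lambda_i\{\infty\}$ is zero. Hence the exponents $\Psi_i$ are not all zero. Cutting off $u=e^{-\sum z_js_j}$ gives (12).

Finally, $\mathcal L_iR'(0)\le0$ for $R\in\mathcal P$. Take $R(r)=R_0(\varepsilon r)\cos\omega r$, with $R_0\in\mathcal P$ and $R_0(0)=1$, and let $\varepsilon\to0$. This gives $\omega\operatorname{Im}\Psi_i(\mathrm i\omega)\ge0$. $\square$

**Lemma 5.** *In case (a) there are $N$, a function $f$ satisfying (A1), and a smooth periodic solution $x$ of (2) along which $\nabla f$ never vanishes.*

*Proof.* We first replace $u$ and $R_i$ by trigonometric polynomials. Write $\Theta_i=\varphi_i^u+R_i'$. By (a), $\Theta_i(0)=\Theta_i'(0)=0$.

For large $T$, sum the translates of $u$ by $Tk$, where $k$ runs over $\mathbb Z^d$ modulo $(1,\dots,1)$. They have disjoint supports. The sum is invariant and $T$-periodic in each variable. For $|r|\le T/2$ it agrees with $u$ near $S_i+r\mathbf e_i$, unless $\max_jS_{ij}\ge T/2-C$. So the change in $\varphi_i^u$, measured in $C^2[-T/2,T/2]$, tends to zero as $T\to\infty$. Periodize $R_i$ as well; its Fourier coefficients are nonnegative.

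Now pass to Fejér means of high degree $M$. Add small positive multiples of $\cos\omega_kr$ to each $R_i$, where $\omega_k=2\pi k/T$ and $1\le k\le M$. Approximate in the same way $d+1$ elements of $\mathcal U$ that (11) maps to a basis. Adding a small combination of these to $u$ restores $\Theta_i'(0)=0$ and ensures $\partial_1u(0)\ne0$.

The total change in $\Theta_i$ is as small as we please in $C^2[-T/2,T/2]$, and it vanishes to first order at $0$. It is therefore at most $cm/2$ in absolute value. Keeping the same names, we now have an invariant trigonometric polynomial $u$, and
$$R_i(r)=\text{const}+\sum_{k=1}^Ma_{ik}^2\cos\omega_kr,\qquad a_{ik}>0,$$
such that for some $c'>0$

$$\Theta_i(r)\ge c'r^2\quad(|r|\le T/2),\qquad\partial_1u(0)\ne0.\tag{13}$$

Take $N=2M$ and $x_i(t)=(a_{ik}\cos\omega_kt,\ a_{ik}\sin\omega_kt)_{k\le M}$. There is a function $Q$, affine in each block, with $Q(x_1(-s_1),\dots,x_d(-s_d))=u(s)$. By invariance the same holds with $t-s_j$ in place of $-s_j$. Define

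$$p_i(t)=-\dot x_i(t)-E\,\nabla_iQ\big(x_1(t-S_{i1}),\dots,x_d(t-S_{id})\big).$$

Since $\langle\dot x_i(t),x_i(t-r)-x_i(t)\rangle=R_i'(r)$, we have

$$\langle p_i(t),x_i(t-r)-x_i(t)\rangle=-\Theta_i(r).\tag{14}$$

We next find a strongly convex $G_i$ with $\nabla G_i(x_i(t))=p_i(t)$, by smooth convex interpolation (cf. Taylor *et al* 2017). Drop the index and put $\tilde p=p-\sigma x$. The norm of $x(t)$ is constant, so $\langle x(t),x(t')-x(t)\rangle=-\frac12|x(t')-x(t)|^2$. By (13) and (14), for small $\sigma,\lambda>0$ and all $t,t'$,

$$\langle\tilde p(t),x(t')-x(t)\rangle+\frac\lambda2|\tilde p(t)-\tilde p(t')|^2\le0.$$

This says that the maximum defining the convex function
$$G^0(\xi)=\max_t\Big\{\langle\tilde p(t),\xi-x(t)\rangle+\frac\lambda2|\tilde p(t)|^2\Big\}$$
is attained at $t=t'$ when $\xi=x(t')-\lambda\tilde p(t')$. So $\tilde p(t')$ is a subgradient of $G^0$ at that point. Consequently

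$$G(\xi)=\min_{\xi'}\Big\{G^0(\xi')+\frac{|\xi-\xi'|^2}{2\lambda}\Big\}+\frac\sigma2|\xi|^2$$

is $\sigma$-strongly convex, has a Lipschitz gradient, and satisfies $\nabla G(x(t))=p(t)$.

Choose $r_0>\max_i|x_i|$, and a smooth compactly supported map $H$ of $\mathbb R^N$ that is the identity on the ball of radius $2r_0$. Set

$$f(\xi)=Q\big(H(\xi_1),\dots,H(\xi_d)\big)+\sum_i\Big(G_i(\xi_i)+K\big((|\xi_i|-r_0)^+\big)^2\Big).$$

In block $i$, the Hessian of the first term is bounded, and it vanishes for $|\xi_i|<2r_0$. Outside that ball, the term containing $K$ has Hessian at least $KI$. So (A1) holds for large $K$.

By the definition of $p_i$, the path $x$ solves (2). By (14), $\langle p_1,\dot x_1\rangle=\Theta_1'(0)=0$. Hence $\langle\nabla_1f(x(t)),\dot x_1(t)\rangle=-\partial_1u(0)\ne0$. $\square$

**Lemma 6.** *In case (b), condition (WH) holds.*

*Proof.* Taking $z=\mathrm i\omega(\mathbf e_i-\mathbf e_j)$ in (12) gives

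$$\Psi_i(\mathrm i\omega)Ee^{\mathrm i\omega S_{ij}}+\Psi_j(-\mathrm i\omega)Ee^{-\mathrm i\omega S_{ji}}=0.$$

The zeros of a Lévy exponent form a closed group. So no $\Psi_i$ vanishes identically, and $\Psi_j(-\mathrm i\omega)/\Psi_i(\mathrm i\omega)\to-1$ as $\omega\to0$. As all real parts are nonnegative, no $\Psi_i$ is real valued. By (F), $\Psi_i$ vanishes only at $0$. Factorize it as in theorem 1. Then $\alpha_i(\mathrm i\omega)\ne0$ for $\omega\ne0$.

For $q\ge0$, let $U_j^q$ be the measure on $[0,\infty)$ with Laplace transform $1/(q+\alpha_j)$. These are the potential measures of a possibly killed subordinator. They increase to $U_j^0$ as $q\downarrow0$, the mass of $qU_j^q$ is at most $1$, and $U_j^0$ is uniformly bounded on unit intervals. For Schwartz functions $\eta_1,\dots,\eta_d$ put

$$h_j^q(s)=\int\eta_j(s+r)\,U_j^q(dr),$$

$$\Lambda(\eta_1,\dots,\eta_d)=\sum_i\int\beta_i(\partial)\eta_i(\ell)\ E\prod_{j\ne i}h_j^0(\ell+S_{ij})\,d\ell.$$

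The $h_j^q$ and their first derivatives are bounded uniformly in $q$. Also, in both the $L^1$ norm and the supremum norm,
$$\|\beta_i(\partial)h\|\le C(\|h\|+\|h'\|).$$
We claim that, for some constant $\kappa$,

$$\Lambda(\eta_1,\dots,\eta_d)=\kappa\prod_j\int\eta_j.\tag{15}$$

Let $q>0$ and write $\eta_j(s)=\int\hat\eta_j(\omega)e^{-\mathrm i\omega s}d\omega$. The corresponding transform of $h_j^q$ is $\hat h_j^q=\hat\eta_j/(q+\alpha_j(\mathrm i\omega))$. That of $\beta_i(\partial)(\eta_i-qh_i^q)$ is $\Psi_i(\mathrm i\omega)\hat h_i^q$. Multiply (12), at $z_j=\mathrm i\omega_j$, by $\prod_j\hat h_j^q(\omega_j)$, and integrate over $\sum_j\omega_j=0$. The result is

$$\sum_i\int\beta_i(\partial)(\eta_i-qh_i^q)(\ell)\ E\prod_{j\ne i}h_j^q(\ell+S_{ij})\,d\ell=0.$$

In the terms carrying the factor $q$, estimate the function with a chosen index $k$ in $L^1$, and all the others in the supremum norm. Letting $q\to0$, we get

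$$|\Lambda|\le C\limsup_{q\to0}\big(\|qh_k^q\|_1+\|q(h_k^q)'\|_1\big).\tag{16}$$

The maps $\eta_k\mapsto qh_k^q$ are contractions of $L^1$. If $\eta_k(s)=\alpha_k[p(s+\cdot)]$ with $p$ a Schwartz function, then $\|qh_k^q\|_1\le2q\|p\|_1\to0$. Such $\eta_k$ form a translation invariant subspace of $L^1$, whose Fourier transforms have no common zero except possibly $0$. A bounded function annihilating this subspace has its transform supported at $0$ (Rudin 1991, theorem 9.3), so it is constant. The closure of the subspace therefore contains all functions of integral zero.

Applying this to $\eta_k$ and $\eta_k'$, we see from (16) that $\Lambda=0$ whenever some $\eta_k$ has integral zero. Since $\Lambda$ is multilinear, (15) follows.

Now fix real $z_1,\dots,z_d>0$ and write $z_{(i)}=\sum_{j\ne i}z_j$. Take $\eta_j(s)=e^{-z_js}\chi(s/\varepsilon)$, where $\chi$ is smooth and nondecreasing, zero on $(-\infty,0]$ and one on $[1,\infty)$. Then $\beta_i(\partial)\eta_i$ vanishes on the negative axis, and its $L^1$ norm stays bounded as $\varepsilon\to0$. Its Laplace transform at $z_{(i)}$ tends to $\beta_i(z_{(i)})/\sum_jz_j$.

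Also $h_j^0(s)=e^{-z_js}/\alpha_j(z_j)$ for $s\ge\varepsilon$, and $0\le h_j^0\le1/\alpha_j(z_j)$ on $[0,\infty)$. By positivity, $P(S_{ij}<\varepsilon)\to0$ for $j\ne i$. Letting $\varepsilon\to0$ in (15), we obtain

$$\sum_iz_iF_i=\kappa\sum_iz_i,\qquad F_i=\beta_i(z_{(i)})\,Ee^{-\sum_jz_jS_{ij}}\prod_{j\ne i}\frac{z_j}{\alpha_j(z_j)}.\tag{17}$$

Each $F_i$ is positive and does not depend on $z_i$. Dividing (17) by $z_i$ and letting $z_i\to\infty$ gives $F_i\le\kappa$. This holds for every $i$ and every $z$, so (17) forces $F_i\equiv\kappa>0$. That is,

$$Ee^{-\sum_jz_jS_{ij}}=\frac\kappa{\beta_i(z_{(i)})}\prod_{j\ne i}\frac{\alpha_j(z_j)}{z_j}.$$

As $z\to0$ the left side tends to $1$, while each $\alpha_j(z_j)/z_j$ increases. So these ratios have finite positive limits $\mu_j$, and $\beta_i(0)=\kappa\prod_{j\ne i}\mu_j>0$. Divide $\alpha_j$ by $\mu_j$ and $\beta_j$ by $\beta_j(0)$, which only rescales $\Psi_j$.

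After this normalization, $\alpha_j(z)/z$ is the Laplace transform of a probability law, by (3). So is $1/\beta_j(z)$: it belongs to the subordinator with exponent $\beta_j-1$, taken at a standard exponential time. We have thus obtained Wiener–Hopf pairs, and the last display says that $(S_{ij})_{j\neq i}$ has the law of $(W_i+V_j)_{j\ne i}$. The cosine condition follows from (4). $\square$

These lemmas together give the classification.

**Theorem 2.** *Every network satisfying (WH) is harmless. If, in addition, the critical points of $f$ are isolated, then (1) converges to one of them with probability one.*

*Conversely, suppose a positive network violates (WH). Then there are $N$, $f$, $X(1)$ and $\zeta$ satisfying (A1)–(A3) for which $X(n)-x(\log n)\to0$ with probability one, where $x$ is a periodic solution of (2) containing no critical point of $f$.*

*In particular, a positive network is harmless if and only if it satisfies (WH).*

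*Proof.* Assume (WH). By lemmas 1 and 3 and by (6), $X(n)$ is bounded and its limit points are critical. Its increments tend to zero, so its limit set is connected. This proves the first part.

If (WH) fails, lemmas 4 and 6 put us in case (a), and lemma 5 provides $f$ and $x$. Take $X(1)=x(0)$ and

$$\zeta(n)=-\hat Z(n)-w(n)-n\big(x(\log(n+1))-x(\log n)\big).$$

This depends only on $S(1),\dots,S(n-1)$. By (5), $Y(n)=x(\log n)$. By (6), $K_n$ is bounded and $X(n)-x(\log n)=O(n^{-1/3})$. Since $x$ is bounded and Lipschitz,
$$|X(\lceil ne^{-s}\rceil)-x(\log n-s)|\le C\lceil ne^{-s}\rceil^{-1/3},\qquad s\ge0.$$
As $x$ solves (2), this gives $\hat Z(n)=-\dot x(\log n)+O(\delta(n))$. Hence $\zeta(n)=O(\delta(n))$, and (A3) holds. $\square$

**Corollary.** *Consider a positive network.*

*(a) Suppose $d\ge3$ and each processor reads a snapshot of the others, so that $S_{ij}=T_i$ for $j\ne i$. The network is harmless if and only if, for each $i$,*

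$$Ee^{-zT_i}=\Big(1+b_iz+\int_0^\infty(1-e^{-zr})\,\pi_i(r)\,dr\Big)^{-1}\tag{18}$$

*with $b_i\ge0$ and $\pi_i\ge0$ nonincreasing.*

*(b) Suppose the $S_{ij}$ are bounded. The network is harmless if and only if the delays entering each processor are independent, the law of $S_{ij}$ for $i\neq j$ depends only on the sender $j$, and this law has a nonincreasing density and a nonnegative cosine transform.*

*Proof.* (a) Under (WH), the independent variables $V_j$, $j\ne i$, coincide almost surely, so they are constant. Their only possible atom is at $0$. Thus all $V_j$ vanish, $\alpha_i(z)=z$, and $T_i$ has the law of $W_i$. Applying (8) to test functions supported in $(-\infty,0)$ shows that, on $(0,\infty)$, the distribution $-\Pi_i'$ is the reflection of $\nu_i$. So $\Pi_i$ has a nonincreasing density, which is (18).

Conversely, under (18),
$$z\beta_i(-z)=z-b_iz^2+\int(1-e^{zr}+zr)\,(-d\pi_i(r))$$
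is a Lévy exponent. At $z=\mathrm i\omega$ with $\omega>0$, its imaginary part is $\omega+\int(\omega r-\sin\omega r)(-d\pi_i(r))>0$. So (WH) holds.

(b) Under (WH), $W_i$ is infinitely divisible and bounded, hence constant. Since $\beta_i$ grows at most linearly, $W_i=0$, and the stated properties follow. Conversely, if $V$ has a nonincreasing density, then $zEe^{-zV}$ is the exponent of a subordinator, so $(0,V)$ is a Wiener–Hopf pair. $\square$

Formula (18) is the Pollaczek–Khinchine formula for the stationary workload of a queue whose input is a Lévy process with upward jumps only.

Part (b) justifies the example in the introduction. If $e^{-S_{ij}}$ is uniform on $[1-\varepsilon,1]$ with $0<\varepsilon<1$, the density of $S_{ij}$ jumps at the right end of its support. Its cosine transform then changes sign, and the network is not harmless. For $\varepsilon=1$ and independent links we recover the harmless example (i).

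## 4. Concluding remarks

(i) Convexity in each block cannot simply be omitted from (A1): without it, no positive network is harmless. Run the approximation step of lemma 5 from $u=0$ and $R_i=0$. The inequality in (13) is lost, but we still have $\Theta_i'(0)=0$ and $\partial_1u(0)\ne0$. So $p_i$ is a normal field along the embedded closed curve $x_i$, and it is the gradient there of a smooth compactly supported function $G_i$. The rest of the construction is unchanged.

(ii) The first half of theorem 2 does not need positivity. It therefore covers snapshots whose logarithmic age is the waiting time of an ordinary stable M/G/1 queue with finite mean wait, a law with an atom at zero. It also survives the addition to (1) of martingale difference noise bounded by a deterministic multiple of $K_n$, since such noise can be absorbed into $w$.

(iii) The converse uses blocks of large dimension, and it uses the vanishing errors $\zeta$ to hold the iterates near a cycle that may be unstable. We have not determined whether more networks become harmless if one requires $N=1$, or $\zeta\equiv0$, or joint convexity of $f$. Nor have we proved the converse without positivity.

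(iv) Equation (12) has an interpretation that explains the form of (WH). Formally, it describes the equilibrium of the relative positions of $d$ Lévy processes, of which only the lowest is allowed to run, as in the Lévy bandits of Kaspi & Mandelbaum (1995). Each resting process lies above the record level of the minimum by its overshoot $V_j$. The running one lies below that level by $W_i$. The gaps are therefore $W_i+V_j$.
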